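# Treatment effects without parallel trends or a functional form – One extra control unit suffices under stochastic trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a few units and a long time series, difference-in-differences requires parallel trends on a scale chosen by the researcher. Linear factor models relax parallel trends but keep the scale. This paper removes both requirements. Mean untreated outcomes are an unknown increasing function, common to all units, of a factor model with a known number $r\ge2$ of Brownian-type stochastic trends. Suppose that the control loadings are in general position and that the levels visited by the controls form an interval containing the treated unit's untreated path. Then $r+1$ controls identify that path almost surely, whereas $r$ controls generally fail once outcomes leave their pre-treatment range. With a smooth link and exponentially mixing errors that have all moments and a local long-run variance, the average effect has a $\sqrt n$-consistent, asymptotically normal estimator. A $t$-interval is asymptotically valid for arbitrary time-varying effects. The proofs rest on a stability inequality for Pexider's functional equation along a single Brownian path.

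## 1 Introduction

Koumou and Tsyawo (2024) estimate a unit-specific treatment effect from a fixed number of units by averaging over time. Their Temporal Difference-in-Differences (T-DiD) leaves two choices to the researcher. The first is a control that responds to common shocks as the treated unit does. They note that difference-in-differences is inconsistent under multiplicative factors, and that the methods robust to such factors require many units. The second is the scale of the outcome. They report results for both the level and the logarithm of GDP per capita, although parallel trends on one scale usually excludes it on the other (Roth and Sant'Anna, 2023).

This paper asks whether a long time series can remove both choices while the number of units stays fixed. In the model, mean untreated outcomes equal $g(\mu_j+\beta_j'F)$, where the link $g$, the intercepts, the loadings and the $r$ factors are all unknown. The difficulty is extrapolation. Trending outcomes reach new levels after treatment, and pre-treatment data say nothing about $g$ at those levels.

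Koumou and Tsyawo observe that an extra control is informative about the post-treatment period, and they use it for a test. Here the extra control is used to learn the link. For $r\ge2$ stochastic trends, under the rank and covering conditions of Section 2, there are three results.

1. With a known link, $r$ controls identify the counterfactual. With an unknown link, $r+1$ controls identify it almost surely, and $r$ controls generally do not (Theorem 2). Two factors therefore call for four units in all.
2. With a smooth link and weakly dependent errors, the average effect is estimable at the rate $\sqrt n$ of the T-DiD (Theorem 3). Inference allows heteroskedasticity, cross-sectional dependence and any path of effects (Corollary 1).
3. Both results follow from a property of Brownian motion in any dimension $r\ge2$. If a sum of $r+1$ ridge functions in general position nearly vanishes along the path, then each of them is nearly affine, with a linear error bound (Theorem 1).

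The asymptotics are pointwise in the factor path. The one-factor case, which includes parallel trends, is not covered. Example 1 shows that the identification theorem is false there.

Section 2 treats identification. Section 3 defines the estimator and discusses related work. Section 4 gives the asymptotic theory, Section 5 gives a specification test, and Section 6 concludes. All proofs are in the supplementary material.

**Notation.** For a function of time, $\|\cdot\|$ is the $L^2$ norm. The supremum norm on a set $I$ is $\|\cdot\|_I$, and $|\cdot|_\gamma$ is the $\gamma$-Hölder norm, including the supremum. The relation $x\lesssim y$ means $x\le Cy$. Constants may depend on the model and on the factor path.

## 2 The Fixed-$N$ Setting

### 2.1 Parameter of interest

Unit $0$ is treated after date $\pi n$, where $\pi\in(0,1)$. Units $1,\dots,J$, with $J=r+1$, are never treated. For $t=1,\dots,n$, the researcher observes

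$$Y_{jt}=m_j(t/n)+\mathbb 1\{j=0,\ t>\pi n\}\,ATT(t)+e_{jt}.$$

Here $m_j$ is the mean untreated outcome given the factors, and $e_{jt}$ has conditional mean zero. The effects $ATT(t)$ are unrestricted. For a positive Lipschitz function $w$ on $[\pi,1]$ with integral one, the parameter is

$$ATT_{w,n}=\frac1n\sum_{t>\pi n}w(t/n)\,ATT(t).$$

### 2.2 Identification

**Assumption 1 (Factor structure with unknown link).** For each unit, $m_j(s)=g(z_j(s))$ with $z_j(s)=\mu_j+\beta_j'F(s)$. The link $g:\mathbb R\to\mathbb R$ is continuous and strictly increasing. The path $F:[0,1]\to\mathbb R^r$ is continuous, and $r\ge2$ is known. Any $r$ of the control loadings are linearly independent.

Write $h=g^{-1}$. There are coefficients $a^*$ and $b^*$, with $a_1^*,\dots,a_r^*\neq0$, such that

$$h(m_J)=a_0^*+\sum_{j=1}^r a_j^*h(m_j),\qquad h(m_0)=b_0^*+\sum_{j=1}^r b_j^*h(m_j).\tag{2.1}$$

The first relation involves only controls, so it is observed after treatment as well as before.

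**Assumption 2 (Stochastic trends).** The law of $F$ is absolutely continuous with respect to that of standard Brownian motion in $\mathbb R^r$.

This covers the limits of random walks and of local-to-unity processes with a fixed start, with or without a smooth deterministic trend. A non-singular covariance matrix is absorbed into the loadings.

Let $Z_j=(\min z_j,\max z_j)$ be the open range of $z_j$ over the whole sample.

**Assumption 3 (Covering).** The set $Z_1\cup\dots\cup Z_J$ is an interval that contains $z_0([0,1])$.

Each level that the treated unit would have reached must be reached by some control at some date. That date may fall after treatment. Some condition of this kind is unavoidable, since $g$ can be changed freely at levels that are never observed.

The identification problem is whether the first relation in (2.1) determines $h$. If $\sum_j u_j(\mu_j+\beta_j'x)=0$ held on an open set of $x$, it would be Pexider's equation, whose continuous solutions are locally affine (Aczél, 1966). Here the equation holds only on a curve. On a smooth curve with monotone $z_j$, it does not restrict $u_2,\dots,u_J$ at all, since one can solve for $u_1$. A Brownian path has zero volume, yet it restricts the $u_j$ as an open set would.

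**Theorem 1 (Rigidity).** *Let Assumptions 1 and 2 hold. For almost every path $F$, there are constants $C$ and $C_\Gamma$ with the following property. For all continuous $u_1,\dots,u_J$, put $U(s)=\sum_{j=1}^J u_j(z_j(s))$. Then there are affine functions $\ell_j$ with $\sum_j\ell_j(z_j)\equiv0$ such that, for each $j$:*

*(a) for every compact $\Gamma\subset Z_j$ and every $f$ supported in $\Gamma$,*

$$\Big|\int f(x)\,(u_j-\ell_j)(x)\,dx\Big|\le C_\Gamma\,|f|_{1/12}\,\|U\|;$$

*(b) for every interval $T\subset[0,1]$ and every function $\rho$ on $T$,*

$$\Big|\int_T\rho(s)\,(u_j-\ell_j)(z_j(s))\,ds\Big|\le C\,|\rho|_{1/3}\,\|U\|.$$

The $u_j$ may depend on the path, and no derivative of $u_j$ enters the bounds. The second feature delivers the rate $\sqrt n$.

Call a quantity *identified* if it is the same for all structures that satisfy Assumption 1 and reproduce the control means on $[0,1]$ and $m_0$ on $[0,\pi]$. Rival structures need not satisfy Assumption 2, so identification does not use knowledge of the factors' volatility.

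**Theorem 2 (Identification).**

*(a) Let Assumptions 1 and 2 hold, with $r+1$ controls. For almost every path satisfying Assumption 3, the function $m_0$ is identified on $[0,1]$. Hence so is $ATT_{w,n}$.*

*(b) Let Assumption 1 hold with $b_1^*,\dots,b_r^*\ne0$, and let only controls $1,\dots,r$ be observed. Suppose that some level is reached by exactly one of $z_0,\dots,z_r$, and only after treatment. Then $\int_\pi^1 w\,m_0$ is not identified.*

Part (b) applies, for instance, when one control sets a new record after treatment. With $g$ known, the same $r$ controls suffice, because the pre-treatment period determines $b^*$.

**Example 1 (One factor is not enough).** Let $r=1$, $z_1=F$, $z_0=F+1$ and $z_2=F+2$. Suppose that the range of $F$ has length below $1$ before treatment and above $2$ overall. Then Assumption 3 holds.

Choose a smooth $2$-periodic $\rho\ge0$ that vanishes on $F([0,\pi])$ and satisfies $\rho(x)+\rho(x+1)=1$. Put $u(x)=x+\varepsilon\rho(x)$ for small $\varepsilon>0$. Consider the structure with link $g\circ u^{-1}$, factor $u(F)$, control intercepts $0$ and $2$, and treated intercept $1+\varepsilon$. It reproduces all observed means. Its treated index is $u(z_0)+2\varepsilon\rho(F)$, so its average counterfactual is strictly larger.

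## 3 Estimation

### 3.1 The estimator

Fix an integer $q\ge2$, and choose integers

$$\nu\asymp n^{2/5},\qquad K\asymp n^{1/10},\qquad D\asymp n^{1/300}.$$

These exponents keep the proofs short and are not recommendations for finite samples. Cut the dates into blocks of length $2\nu$, and assign the blocks in rotation to $q$ groups. Cut $[0,1]$ into $K$ equal cells. To avoid rounding, assume that $\pi$ is a cell boundary and that each cell contains equally many blocks from each group. Carry out three steps separately for each group $i$.

**Step 1: Remove the noise bias.** Let $Y^{(1)}$ and $Y^{(2)}$ be the mean outcome vectors in the two halves of a block. For a function $f$, form the jackknife

$$\mathcal Jf=2f\Big(\frac{Y^{(1)}+Y^{(2)}}2\Big)-\frac{f(Y^{(1)})+f(Y^{(2)})}2 .$$

For a polynomial $p$, let $\hat A_jp$ be the step function that equals, on each cell, the average of $\mathcal J[y\mapsto p(y_j)]$ over the group's blocks in that cell.

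**Step 2: Fit (2.1).** For $\theta=(p,a,b)$ with $\deg p\le D$, define $\hat R(\theta)=(\hat R_0,\hat R_1)$ by

$$\hat R_0=\hat A_0p-b_0-\sum_{j=1}^r b_j\hat A_jp\ \text{ on }[0,\pi],\qquad \hat R_1=\hat A_Jp-a_0-\sum_{j=1}^r a_j\hat A_jp\ \text{ on }[0,1].$$

Let $\hat\theta$ minimise

$$\hat Q(\theta)=\frac{\|\hat R_0\|^2+\|\hat R_1\|^2}{\operatorname{var}(\hat A_Jp)},$$

where the variance is taken across cells.

**Step 3: Impute.** Put $\hat\Psi(y)=\hat p^{-1}\big(\hat b_0+\sum_{j=1}^r\hat b_j\hat p(y_j)\big)$. The inverse is taken on the interval spanned by the controls' half-block means. With $\mathcal J_t$ denoting the jackknife in the block containing $t$, set

$$\hat\tau_i=\frac qn\sum_{t>\pi n,\ t\in\text{group }i}w(t/n)\big(Y_{0t}-\mathcal J_t\hat\Psi\big).$$

Set $\hat\tau_i=0$ if any step is undefined. The estimator is $\widehat{ATT}_{w,n}=q^{-1}\sum_i\hat\tau_i$.

### 3.2 Relation to alternative estimators

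**Fixed number of units.** The T-DiD corresponds to a known link and equal loadings. Hsiao, Ching and Wan (2012), Ferman and Pinto (2021), Masini and Medeiros (2022) and arXiv:2612.21985 study heterogeneous loadings on a known scale. Proximal synthetic controls (Shi et al., 2021) allow non-linear bridge functions. Those functions are learned before treatment, and so rely on overlap between pre- and post-treatment factor values.

**Unknown functional form.** Athey and Imbens (2006), Freyberger (2018), Athey and Imbens (2025) and Ishimaru (2026) dispense with a known scale by using large cross-sections. The preprint arXiv:2612.25411 treats an unknown member of the Box–Cox family. I know of no earlier $\sqrt n$ result that combines a fixed number of units, heterogeneous loadings, a non-parametric link and no pre-post overlap.

**Borrowed ideas.** Recovering unknown transformations from a linear relation among them is the approach of Lyu and Fu (2022) to post-nonlinear mixtures, where the latent variables fill an open set. Step 2 resembles alternating conditional expectations (Breiman and Friedman, 1985). The principle that a rough path forces the derivatives of a smooth function vanishing on it to vanish is familiar from Norris-type lemmas (Hairer and Pillai, 2013). Theorem 1 needs no smoothness and gives a linear bound. Step 1 is Quenouille's (1949) jackknife. The $t$-interval below follows Ibragimov and Müller (2010) and Chernozhukov, Wüthrich and Zhu (2026).

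## 4 Asymptotic Theory

**Assumption 4 (Smooth link).** The link $g$ is infinitely differentiable, and $g'>0$.

**Assumption 5 (Sampling).** Given $F$, the array $e_t=(e_{0t},\dots,e_{Jt})'$ has mean zero and uniformly bounded moments of every order. It is strongly mixing with exponentially decaying coefficients, uniformly in $n$. There is a measurable, positive definite $\Omega(s)$ such that, for almost every $s$,

$$|B_n|^{-1}\operatorname{Var}\Big(\sum_{t\in B_n}e_t\Big)\to\Omega(s)$$

whenever $B_n$ is a run of dates with $|B_n|\to\infty$ and $\max_{t\in B_n}|t/n-s|\to0$.

The errors may be correlated across units, and their variance may change at treatment.

**Theorem 3 (Asymptotic Normality).** *Let Assumptions 1, 2, 4 and 5 hold. For almost every path $F$ satisfying Assumption 3, there is an $\omega\in L^2([0,1];\mathbb R^{J+1})$ such that, given $F$ and for any effects $ATT(t)$,*

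$$\sqrt n\,\big(\widehat{ATT}_{w,n}-ATT_{w,n}\big)\xrightarrow{d}\mathcal N(0,V),\qquad V=\int_0^1\omega'\Omega\,\omega\,ds\in(0,\infty).$$

With Gaussian errors, the rate could not be improved even if $m_0$ were known.

Let $\hat\sigma$ be the sample standard deviation of $\hat\tau_1,\dots,\hat\tau_q$, and define

$$CI=\widehat{ATT}_{w,n}\pm t_{q-1,1-\alpha/2}\,\hat\sigma/\sqrt q .$$

**Corollary 1.** *Under the conditions of Theorem 3, $\liminf_n P(ATT_{w,n}\in CI\mid F)\ge1-\alpha$ for any effects. Suppose in addition that $ATT(t)$ is a fixed function of $t/n$ of bounded variation, or a fixed $C^2$ function of $(t/n,F(t/n))$. Then the coverage tends to $1-\alpha$ and the length is $O_p(n^{-1/2})$.*

The second case includes an effect that is constant on the unknown scale.

## 5 Over-identifying Restrictions Test

A further untreated unit makes the model testable after treatment. Put it in place of unit $0$, and reject when $0\notin CI$. If the assumptions of Theorem 3 hold for this unit, Corollary 1 with zero effects gives asymptotic size $\alpha$.

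Suppose instead that its post-treatment mean departs from the model by $f(t/n)$, where $f$ has bounded variation and $\int_\pi^1wf\neq0$. The same corollary shows that the test rejects with probability tending to one. Unlike a T-DiD comparison of two controls, the test does not treat unequal loadings or a wrongly chosen scale as violations.

## 6 Conclusion

With at least two stochastic trends, one extra control can replace knowledge of the functional form at no cost in the rate of convergence. The result needs a common link, control loadings in general position, and controls that cover the treated unit's range. Uniform inference, an unknown number of factors and finite-sample tuning remain open.

---

# Supplementary Material

## S.1 Proofs of main results

### S.1.1 Proof of Theorem 1

By absolute continuity, take $F$ to be standard Brownian motion. The following facts hold almost surely.

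- **(B1)** $F$ is Hölder of every order below $1/2$. The functions $1,F_1,\dots,F_r$ are linearly independent on every time interval.
- **(B2)** If $\beta_j\neq0$, then $z_j$ has an occupation density $L_j(x,T)$ for time sets $T$. The function $L_j(x,[0,s])$ is jointly continuous, and is $1/3$-Hölder in $x$ uniformly in $s$. This Hölder norm and $|F|_{1/3}$ have all moments (Revuz and Yor, 1999, Chapters I and VI). Also $L_j(x,[0,1])>0$ for every $x\in Z_j$ (Ray's theorem; Mörters and Peres, 2010, Chapter 6).
- **(B3)** Each control index attains its maximum and its minimum exactly once, and no time is extremal for two controls. Indeed, their loadings are not collinear. A common extremal time would therefore give a corner of the convex hull of a planar Brownian path, whose boundary is $C^1$ (Cranston, Hsu and March, 1989).

Put $\gamma=1/12$. For an interval $T$, the image of $\rho(s)\mathbb 1_T\,ds$ under $z_j$ has density $\lambda(x)=\int_T\rho(s)L_j(x,ds)$, and

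$$|\lambda|_\gamma\le C|\rho|_{1/3}.\tag{S.1}$$

Here $C$ is a multiple of the norm in (B2). To see this, replace $\rho$ by a step function with $N$ steps. This gives $|\lambda(x)-\lambda(x')|\lesssim|\rho|_{1/3}(N^{-1/3}+N|x-x'|^{1/3})$. Now take $N=\lceil|x-x'|^{-1/4}\rceil$.

Call a function *balanced* if it has compact support and is orthogonal to $1$ and $x$. The plan is to recover each wavelet coefficient of $u_j$ by averaging over the many short time windows in which $z_j$ is near its location.

**Step 1: A box of levels.** Let $O_l$ be a small neighbourhood of the two extremal times of $z_l$, made of intervals with rational endpoints. Put $T_j=[0,1]\setminus\bigcup_{l\ne j}O_l$.

By (B3), once the $O_l$ are small, $z_j$ maps $\bigcup_{l\neq j}O_l$ into a fixed compact subset of $Z_j$. On that subset $L_j(\cdot,[0,1])$ is bounded below. Shrinking the $O_l$ and using uniform continuity gives $L_j(x,T_j)>0$ for all $x\in Z_j$.

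Choose compact intervals $\Gamma_l\subset Z_l$ with rational endpoints whose interiors contain $z_l([0,1]\setminus O_l)$. They may be as large as desired. Let $\Gamma_l^d$ be $\Gamma_l$ shortened by $2^{-d/2}$ at each end. There are countably many possible choices of the $O_l$ and $\Gamma_l$, so the probability estimates below may treat them as fixed.

**Step 2: Counting windows.** Fix $j$ and a large integer $d$. Put $\eta=2^{-d}$, $t_i=4i\eta^2$, $k_i=\lfloor z_j(t_i)/\eta\rfloor$, and

$$B_i(s)=\frac{F(t_i+\eta^2s)-F(t_i)}{\eta},\qquad 0\le s\le4 .$$

Call a window $[t_i,t_{i+1}]\subset[0,1]$ *good* if $|B_i(4)|\le1$, $\eta k_i\in\Gamma_j^d$, and $z_l(t_i)\in\Gamma_l^d$ for all $l\neq j$. Let $n_k$ be the number of good windows with $k_i=k$. Almost surely, for all large $d$,

$$n_k\ge c/\eta\quad\text{whenever }\eta k\in\Gamma_j^d.\tag{S.2}$$

To prove this, note that there is a rational $c_0>0$ such that every $x\in\Gamma_j$ has $L_j(x,T)\ge c_0$ for some component $T$ of $T_j$. Fix $c_0$, $T$ and $k$, and run successive trials from the left end of $T$, extending $F$ beyond time $1$ if needed.

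A trial begins at the next time $\sigma$ at which $z_j=\eta k$. Let $t_i$ be the first grid time after $\sigma+\eta^2$. The trial ends at $t_{i+1}$, and it succeeds if $k_i=k$ and $|B_i(4)|\le1$. By scaling and the strong Markov property, each trial succeeds with conditional probability bounded below. It lasts at most $9\eta^2$, so the local time it gains at $\eta k$ is stochastically at most $C\eta|\mathcal N(0,1)|$.

Choose $c_1$ small. By Chernoff bounds, outside an event of probability $O(e^{-c/\eta})$, the first $\lfloor c_1/\eta\rfloor$ trials gain local time less than $c_0$ and contain at least $c/\eta$ successes. If $L_j(\eta k,T)\ge c_0$, these trials finish within $T$. For large $d$ the successful windows are then good. A union bound over $|k|\le\eta^{-2}$ and the Borel–Cantelli lemma give (S.2).

**Step 3: A test function on each window.** Let $\mathsf a$ be a balanced $C^1$ function. Split the $r$ control loadings other than $\beta_j$ into two non-empty sets, which is possible because $r\ge2$. Each set is annihilated by a linear form that equals $1$ at $\beta_j$. The product $P$ of these two forms is a quadratic form with $P(\beta_l)=\mathbb 1\{l=j\}$.

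Write $\mathsf a=A''$ with $A$ compactly supported. Choose $H\in C_c^3(\mathbb R^r)$ such that the image of $H\,dx$ under $x\mapsto\beta_j'x$ has density $A$. Put $G=P(\partial)H$. Integration by parts shows that $G$ annihilates affine functions. It also shows that the image of $G\,dx$ under $x\mapsto\beta_l'x$ has density $\mathbb 1\{l=j\}\,\mathsf a$. Let $G_i$ be the translate of $G$, by a bounded vector, whose image under $x\mapsto z_j(t_i)/\eta+\beta_j'x$ has density $\mathsf a(\cdot-k_i)$.

Condition on all the values $F(t_i)$. This fixes the set of good windows and makes the $B_i$ independent Brownian bridges. In a good window, the law of $B_i$ on $[0,3]$ has a uniformly bounded density with respect to Wiener measure.

Let $E_i$ be the event that, on $[0,1]$, $|B_i|_{1/3}\le C_0$ and the Gram matrix of $(1,B_i)$ has smallest eigenvalue at least $1/C_0$. For a large constant $C_0$, its conditional probability $P_i$ is at least $1/2$. Let $\mathsf p_s$ be the conditional density of $B_i(s)$ given $B_i(1)$ and $B_i(4)$. Define

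$$\chi_i(s)=\frac{\mathbb 1_{E_i}}{P_i}\,\frac{G_i(B_i(s))}{\mathsf p_s(B_i(s))},\qquad 2\le s\le3 .$$

On $[0,1]$, let $\chi_i$ be the linear combination of $1$ and $B_i$ that makes $\int_0^4\chi_i=0$ and $\int_0^4\chi_iB_i=0$. Set $\chi_i=0$ elsewhere. Then $|\chi_i|\le C$, and the $1/3$-Hölder norms of its two pieces have bounded moments of every order.

Given also $B_i$ on $[0,1]$, the expected image of $\chi_i\mathbb 1_{[2,3]}ds$ under $B_i$ is $\mathbb 1_{E_i}P_i^{-1}G_i\,dx$. Since $G_i$ annihilates affine functions, the correction on $[0,1]$ has conditional mean zero. Hence the expected image of $\chi_i\,ds$ is exactly $G_i\,dx$.

Let $\lambda_{il}$ be the density of the image of $\chi_i\,ds$ under $s\mapsto z_l(t_i+\eta^2s)/\eta$. It is balanced for every realisation, and its conditional mean is $\mathbb 1\{l=j\}\mathsf a(\cdot-k_i)$. By (S.1), $|\lambda_{il}|_\gamma$ has bounded moments of every order. So does the radius of its support around $z_l(t_i)/\eta$.

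Put $R=\eta^{-1/100}$, and reset $\chi_i$ to zero if any of these norms or radii exceeds $R$. For large $d$ we then have

$$\lambda_{il}=\mathbb 1\{l=j\}\,\mathsf a(\cdot-k_i)+X_{il}+W_{il}.$$

The $X_{il}$ are conditionally centred and independent across $i$, with $|X_{il}|_\gamma\le2R$. The truncation bias satisfies $|W_{il}|_\gamma\lesssim\eta^5$. Both functions are balanced and are supported within $R$ of $z_l(t_i)/\eta$. Finally,

$$\int_0^4\chi_i(s)\,U(t_i+\eta^2s)\,ds=\sum_{l=1}^J\int\lambda_{il}(y)\,u_l(\eta y)\,dy.\tag{S.3}$$

**Step 4: Wavelet coordinates.** Take a compactly supported $C^1$ orthonormal wavelet $\mathsf a_2$ with two vanishing moments, and let $\varphi$ be its scaling function (Daubechies, 1992). Put $\mathsf a_1=\varphi(\cdot+1)-2\varphi+\varphi(\cdot-1)$. Both $\mathsf a_1$ and $\mathsf a_2$ are balanced. Define

$$[u]^{\iota}_{d,k}=\int\mathsf a_\iota(y-k)\,u(2^{-d}y)\,dy,\qquad N_d^2=2^{-d}\sum_{l=1}^J\sum_{\iota=1}^2\ \sum_{k:\,2^{-d}k\in\Gamma_l^d}\big([u_l]^\iota_{d,k}\big)^2 .$$

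Since the $u_l$ are locally bounded, $\sup_dN_d<\infty$.

Let $X$ be balanced and supported in an interval of length $2R$. Expand it in wavelets, starting from resolution $1/2$. The translates of $\varphi$ reproduce affine functions, so the scaling coefficients $s_k$ of $X$ satisfy $\sum s_k=\sum ks_k=0$. They are therefore the second differences of a finitely supported sequence. It follows that

$$\int X(y)u(\eta y)\,dy=\sum_kx_k[u]^1_{d+1,k}+\sum_{v\ge1}\sum_kx_{v,k}[u]^2_{d+v,k},\tag{S.4}$$

with $|x_k|\lesssim R^2|X|_\gamma$ and $|x_{v,k}|\lesssim2^{-v(1+\gamma)}|X|_\gamma$. Only indices located within a bounded distance of that interval occur.

Write (S.4) as an $\ell^2$ inner product $\langle\tilde X,\tilde u\rangle$, by multiplying $x_{v,k}$ by $2^{v(1+\gamma)/2}$ and dividing $[u]^2_{d+v,k}$ by the same factor. Then $\|\tilde X\|\lesssim R^3|X|_\gamma$.

For a good window, all indices that occur for $u_l$ are located in $\Gamma_l^{d+1}$, because $R\eta=o(2^{-d/2})$. Restricted to those indices,

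$$\eta\,\|\tilde u_l\|^2\lesssim\sum_{v\ge1}2^{-v\gamma}N_{d+v}^2\lesssim\sup_{d'>d}N_{d'}^2 .\tag{S.5}$$

**Step 5: The fluctuations are small uniformly in $u$.** Define an operator on $\ell^2$ by

$$(M_lx)_k=\sum_{i\text{ good},\,k_i=k}\langle\tilde X_{il},x\rangle .$$

Its operator norm satisfies

$$\|M_l\|^4\le\|M_lM_l^*\|_{HS}^2=\sum_{k,k'}\Big(\sum_{k_i=k,\ k_{i'}=k'}\langle\tilde X_{il},\tilde X_{i'l}\rangle\Big)^2 .$$

Expand the square and take the conditional expectation. A term survives only if its four window indices pair up. The two windows $i,i'$ involved must then satisfy $k_i=k_{i'}$ or $|z_l(t_i)-z_l(t_{i'})|\le CR\eta$. Each term is $O(R^{16})$. By the bound on the Gaussian density, the expected number of such pairs is at most

$$C\sum_{i,i'\le\eta^{-2}}\frac R{\sqrt{1+|i-i'|}}\lesssim R\eta^{-3}.$$

Thus $E\|M_l\|^4\lesssim\eta^{-3.17}$, and $P(\|M_l\|>\eta^{-7/8})\lesssim\eta^{0.33}$. Almost surely, $\|M_l\|\le\eta^{-7/8}$ for all large $d$. The corresponding operator built from the $W_{il}$ has norm $O(\eta^{-2}R^3\eta^5)=O(1)$.

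**Step 6: Closing the recursion.** Take $\mathsf a=\mathsf a_\iota$, and sum (S.3) over the good windows with $k_i=k$:

$$n_k[u_j]^\iota_{d,k}=\sum_i\int_0^4\chi_i(s)U(t_i+\eta^2s)\,ds-\sum_l\sum_i\langle\tilde X_{il}+\tilde W_{il},\tilde u_l\rangle .$$

By Cauchy–Schwarz, the square of the first sum is at most $Cn_k\eta^{-2}$ times the integral of $U^2$ over these windows. Different values of $k$ use disjoint windows.

Divide by $n_k$, square, multiply by $\eta$, and sum over $k$, $\iota$ and $j$. By (S.2), (S.5) and Step 5, for all large $d$,

$$N_d\le C\|U\|+C\,2^{-d/8}\sup_{d'>d}N_{d'}.$$

Neither $C$ nor the threshold for $d$ depends on the $u_l$. Since the supremum is finite, there is a $d_1$ with $\sup_{d\ge d_1}N_d\le2C\|U\|$.

Let $\Gamma\subset Z_j$ be compact, and choose $\Gamma_j$ to contain $\Gamma$ in its interior. Apply (S.4) and (S.5) at one fixed large level $d$, with $X=f(2^{-d}\cdot)$ and $R$ a constant. This gives

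$$\Big|\int fu_j\Big|\le C_\Gamma|f|_\gamma\|U\|\quad\text{for balanced $f$ supported in }\Gamma.\tag{S.6}$$

**Step 7: Conclusion.** Fix two smooth functions with compact support in $Z_j$ whose vectors of zeroth and first moments are linearly independent. Let $\ell_j$ be the affine function that makes $u_j-\ell_j$ orthogonal to both. Any $f$ can be balanced by subtracting a combination of the two, so (S.6) gives the inequality in (a).

Now take a compact time interval that contains no extremal time. On it, integrate

$$\sum_j\ell_j(z_j)=U-\sum_j(u_j-\ell_j)(z_j)$$

against $1,F_1,\dots,F_r$. By (a), (S.1) and (B1), the affine function $x\mapsto\sum_j\ell_j(\mu_j+\beta_j'x)$ has coefficients $O(\|U\|)$. The loadings span $\mathbb R^r$, so changing the coefficients of the $\ell_j$ by $O(\|U\|)$ makes it vanish. This preserves (a).

For (b), put $\bar u_j=u_j-\ell_j$. Let $\zeta$ be a smooth function of time that equals $1$ near the extremal times of $z_j$ and $0$ near those of the other controls. Then

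$$\bar u_j(z_j)=(1-\zeta)\,\bar u_j(z_j)+\zeta U-\sum_{l\ne j}\zeta\,\bar u_l(z_l).$$

On the right, each $\bar u_l$ is evaluated only in a fixed compact subset of $Z_l$. Integrate against $\rho$, and apply (a) with (S.1). ∎

### S.1.2 Proof of Theorem 2

**Part (a).** Let a rival structure have link $\tilde g$, and put $u=\tilde g^{-1}\circ g$ on the range of the control indices. The rival's first relation in (2.1) reads $\sum_{j=1}^J\tilde c_ju(z_j)=\text{constant}$, with every $\tilde c_j\neq0$.

Theorem 1(a) with $U=0$ shows that $u$ is affine on each $Z_j$. These open intervals have a connected union, so $u$ is a single affine function on that union.

The rival's treated index is an affine combination of $u(z_1),\dots,u(z_r)$, and hence is an affine function of $F$. By Assumption 3, so is $u(z_0)$. The two agree on $[0,\pi]$, and therefore everywhere by (B1). The rival's counterfactual is $\tilde g(u(z_0))=m_0$.

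**Part (b).** Let unit $j$ be the one that reaches the level in question. Choose a smooth bump $v\ge0$ that is positive at this level, with support disjoint from $z_j([0,\pi])$ and from the ranges of the other units. Put $u(x)=x+\varepsilon v(x)$ for small $\varepsilon>0$.

Keep the intercepts and loadings, use the link $g\circ u^{-1}$, and define $\tilde F$ by $\mu_l+\beta_l'\tilde F=u(z_l)$ for $l=1,\dots,r$. This structure reproduces the control means. It also reproduces $m_0$ on $[0,\pi]$, where $\tilde F=F$.

Its counterfactual is $g(u^{-1}(z_0))$ if $j=0$, and $g(z_0+\varepsilon b_j^*v(z_j))$ otherwise. In both cases the difference from $m_0$ has one sign and is non-zero on an interval. Since $w>0$, the weighted integral changes. ∎

### S.1.3 Proof of Theorem 3

Fix a path for which (B1), (B2), Theorem 1 and Assumption 3 hold, and fix a group $i$.

**Set-up.** Let $I_j=m_j([0,1])$ for each control, let $I$ be the union of these intervals, and put $I_0=I$. Use the parameter norm $\|\theta\|=\|p\|_I+|a|+|b|$.

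By Jackson's theorem, there is a polynomial $h_D$ of degree at most $D$ whose $C^3$ distance $\delta_D$ from $h$, on a neighbourhood of $I$, is $O(n^{-c})$ for every $c$. Put $\theta_D=(h_D,a^*,b^*)$.

Both $\hat Q$ and $\hat\Psi$ are invariant under affine changes of $p$, once the intercepts are adjusted. Fix $y_0\neq y_1$ in $I_J$, and call $\theta$ *normalised* if $p=h_D$ at these two points. Let $\mathcal V_D$ be the space of directions $v=(\dot p,\dot a,\dot b)$ with $\deg\dot p\le D$ and $\dot p(y_0)=\dot p(y_1)=0$.

Let $R(\theta)$ be the residual with $p(m_j)$ in place of $\hat A_jp$. It takes values in $L^2[0,\pi]\times L^2[0,1]$. Its derivative at $(h,a^*,b^*)$ is $\mathcal L=(\mathcal L_0,\mathcal L_1)$, where

$$\mathcal L_0v=\dot p(m_0)-\sum_{j=1}^rb_j^*\dot p(m_j)-\dot b_0-\sum_{j=1}^r\dot b_jz_j ,$$

and $\mathcal L_1$ is the same with $(m_J,a)$ in place of $(m_0,b)$. The formula for $\mathcal L_0v$ also makes sense after treatment. Define

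$$\Lambda(v)=\int_\pi^1w\,g'(z_0)\,\mathcal L_0v\,ds .$$

Let $\Pi$ replace a function on each cell by its average over the group's dates in that cell. Put $\varepsilon_n=\sqrt{K/n}\asymp n^{-0.45}$. Markov's polynomial inequality and (B1) give

$$\|\Pi p(m_j)-p(m_j)\|\lesssim K^{-1/3}D^2\|p\|_{I_j}\quad\text{for }\deg p\le D.\tag{S.7}$$

Note that $K^{-1/3}D^8\to0$.

**Step 1: A preliminary rate.** By Lemma S.1, $\|\hat R(\theta_D)\|=O_p(\varepsilon_n)$ and $\operatorname{var}(\hat A_Jh_D)\to_p\operatorname{var}(z_J)>0$. With probability tending to one, the $\hat A_j$ satisfy the operator condition of Lemma S.2, and $\operatorname{var}(\hat A_Jp)^{1/2}\lesssim\operatorname{osc}_{I_J}p$ for all $p$.

Hence every $\theta$ with $\hat Q(\theta)\le\hat Q(\theta_D)$ can be normalised, and then lies within $O_p(D^6\varepsilon_n)$ of $\theta_D$. In particular a minimiser exists. After normalisation,

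$$\Delta:=\hat\theta-\theta_D\in\mathcal V_D,\qquad\|\Delta\|=O_p(D^6\varepsilon_n),\qquad\|\hat R(\hat\theta)\|=O_p(\varepsilon_n).$$

**Step 2: The representer.** By Lemma S.3 and the Riesz theorem, there is a $\psi=(\psi_0,\psi_1)$ in the closure of $\bigcup_D\mathcal L\mathcal V_D$ with $\Lambda(v)=\langle\psi,\mathcal Lv\rangle$ on $\bigcup_D\mathcal V_D$. By (S.7) and Lemma S.2(b),

$$\|\Pi\mathcal Lv-\mathcal Lv\|\lesssim K^{-1/3}D^8\|\mathcal Lv\|=o(1)\|\mathcal Lv\|\quad\text{uniformly on }\mathcal V_D .$$

There is therefore a non-random $v_n\in\mathcal V_D$ such that $\psi^n:=\Pi\mathcal Lv_n$ satisfies $\Lambda(v)=\langle\psi^n,\Pi\mathcal Lv\rangle$ for all $v\in\mathcal V_D$.

By the same display, $\mathcal Lv_n$ differs by $o(1)$ from the projection of $\psi$ onto $\mathcal L\mathcal V_D$. These spaces are nested, so $\psi^n\to\psi$. Also $\|v_n\|\lesssim D^6$.

**Step 3: The first-order condition.** Differentiating $\hat Q$ at $\hat\theta$ in the direction $v_n$ gives

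$$\langle\hat R(\hat\theta),\hat R'(\hat\theta)v_n\rangle=O_p(D^6\varepsilon_n^2),$$

where the right side comes from the derivative of the denominator.

The map $\hat R$ is quadratic in $\theta$. By Lemma S.1(b), its derivative anywhere on the segment from $\theta_D$ to $\hat\theta$ differs from $\Pi\mathcal L$ by $O_p(D^7\varepsilon_n)$ in operator norm. It follows that

$$\langle\hat R(\theta_D)+\Pi\mathcal L\Delta,\ \psi^n\rangle=O_p(D^{13}\varepsilon_n^2)=o_p(n^{-1/2}).$$

Equivalently,

$$\Lambda(\Delta)=-\langle\psi^n,\hat R(\theta_D)\rangle+o_p(n^{-1/2}).\tag{S.8}$$

**Step 4: The imputation.** Let $\Psi(y)=g\big(b_0^*+\sum_jb_j^*h(y_j)\big)$. By Markov's inequality, $\hat p-h$ has $C^2$ norm $O_p(D^{10}\varepsilon_n)=O_p(n^{-0.41})$ within distance $D^{-2}$ of $I$. By Assumption 3, $m_0$ stays in the interior of $I$.

Hence $\hat\Psi$ is well defined with probability tending to one. The difference $\hat\Psi-\Psi$ has $C^1$ norm $O_p(n^{-0.41})$ within $D^{-2}$ of the mean path $m(\cdot)$. Moreover, uniformly in $s$,

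$$(\hat\Psi-\Psi)(m(s))=-g'(z_0(s))\,\mathcal L_0\Delta(s)+O_p(n^{-0.82}).$$

Every half-block mean of the controls is within $O_p(n^{-0.19})$ of $m(s)$, uniformly over $s$ within $q$ blocks of it. Replacing $\mathcal J_t(\hat\Psi-\Psi)$ by $(\hat\Psi-\Psi)(m(s))$ therefore costs $O_p(n^{-0.6})$.

Let $\tau_i=(q/n)\sum w(t/n)ATT(t)$, where the sum runs over the group's post-treatment dates. Apply Lemma S.1(a) to $\Psi$, with the block averages of $w$ as weights. Since $w$ is Lipschitz,

$$\hat\tau_i-\tau_i=\frac qn\sum w(t/n)\Big\{e_{0t}-\sum_{j=1}^r\partial_j\Psi(m(t/n))\,e_{jt}\Big\}+\Lambda(\Delta)+o_p(n^{-1/2}).$$

Now insert (S.8), and apply Lemma S.1(a) to $h_D$. This yields

$$\sqrt n(\hat\tau_i-\tau_i)=\frac q{\sqrt n}\sum_{t\in\text{group }i}\omega_{nt}'e_t+o_p(1),$$

with non-random weights $\omega_{nt}$. These converge in mean square to the function $\omega$ defined by

$$\omega_0=\xi\,h'(m_0),\qquad\omega_j=(a_j^*\psi_1-b_j^*\xi)\,h'(m_j)\ \ (1\le j\le r),\qquad\omega_J=-\psi_1h'(m_J),$$

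where $\xi=-\psi_0$ on $[0,\pi]$ and $\xi=w\,g'(z_0)$ on $(\pi,1]$. The limit is the same for every group. Since $\omega_0=w$ after treatment, $V>0$.

**Step 5: The central limit theorem.** By (S.10) below, the weights can be replaced by a continuous approximation to $\omega$ at an arbitrarily small cost in variance.

Delete the last $\lceil\log^2n\rceil$ dates of each block, which is negligible. By exponential mixing, the joint characteristic function of the remaining block sums factorises up to $o(1)$. The Lyapunov condition follows from (S.10), and the variances converge by Assumption 5 and dominated convergence. Hence

$$\big(\sqrt n(\hat\tau_i-\tau_i)\big)_{i\le q}\xrightarrow{d}\mathcal N(0,\,qV\,\mathrm I_q).\tag{S.9}$$

Finally, $q^{-1}\sum_i\tau_i=ATT_{w,n}$ exactly. ∎

### S.1.4 Proof of Corollary 1

The shifts $\sqrt n(\tau_i-ATT_{w,n})$ sum to zero. Along a subsequence on which their norm diverges, $\sqrt n\hat\sigma\to_p\infty$ and the coverage tends to one.

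Along a subsequence on which they converge, (S.9) shows that $(q-1)n\hat\sigma^2/(qV)$ tends to a non-central $\chi^2_{q-1}$ variable. This variable is independent of the limit of the estimator, and is stochastically at least as large as a central one. The limiting coverage is therefore at least $1-\alpha$, with equality if the shifts vanish.

Summation by parts writes $\tau_i-ATT_{w,n}$ as a sum of the increments of $w(t/n)ATT(t)$, with non-random coefficients of order $\nu/n\asymp n^{-0.6}$. Under bounded variation, this sum is $O(n^{-0.6})$.

In the $C^2$ case, work under Wiener measure and stop $F$ when it leaves a large ball. Itô's formula and the Burkholder–Davis–Gundy inequality bound every $L^p$ norm of the sum by $O(n^{-0.6})$. By the Borel–Cantelli lemma, the sum is $o(n^{-1/2})$ almost surely. ∎

## S.2 Supporting Lemmata

The notation and assumptions are those of Section S.1.3. Assumption 5 and Rosenthal's inequality for mixing sequences (Doukhan, 1994, Section 1.4) give, for non-random $c_t$ and every $k\ge2$,

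$$E\Big|\sum_tc_t'e_t\Big|^k\le C_k\Big(\sum_t|c_t|^2\Big)^{k/2}.\tag{S.10}$$

In particular, let $\mathcal E_n$ be the event that all half-block means of $e_t$ have norm at most $n^{-0.19}$. Then $P(\mathcal E_n)\to1$.

**Lemma S.1.** *(a) Let $f$ be a non-random function of the outcomes of the units that are untreated in a given cell. Suppose that its first three derivatives are bounded by $M$ within $D^{-2}$ of the mean path. Then the average of $\mathcal Jf$ over the group's blocks in the cell equals the average, over their dates, of*

$$f(m(t/n))+\nabla f(\bar m_t)'e_t ,$$

*plus a remainder whose root mean square on $\mathcal E_n$ is $O(Mn^{-0.54})$. Here $\bar m_t$ is the block mean of $m$. The same holds with bounded non-random block weights.*

*(b) Uniformly over $\deg p\le D$ and $\|p\|_{I_j}\le1$, we have $\|\hat A_jp-\Pi p(m_j)\|=O_p(D^7\varepsilon_n)$. For $j=0$ the norm is taken on $[0,\pi]$.*

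*Proof.* In a block, write the half-block means as $\bar m+x_1$ and $\bar m+x_2$, where $x_1=\bar e_1+d$ and $x_2=\bar e_2-d$. By (B1), both $|d|$ and the oscillation of $m$ over the block are $O((\nu/n)^{0.45})=O(n^{-0.27})$. On $\mathcal E_n$, Taylor's theorem gives

$$\mathcal Jf=f(\bar m)+\nabla f(\bar m)'\,\frac{\bar e_1+\bar e_2}2+\frac12x_1'\nabla^2f(\bar m)\,x_2+O\big(M|x_1|^3+M|x_2|^3\big).$$

The error terms are bounded as follows, omitting the factor $M$.

- The value $f(\bar m)$ differs from the block mean of $f(m(t/n))$ by $O(n^{-0.54})$. The term quadratic in $d$ has the same order.
- The cubic terms have root mean square $O(\nu^{-3/2})=O(n^{-0.6})$.
- The terms linear in $d$ have mean zero, and the product of $\bar e_1$ and $\bar e_2$ has mean $O(\nu^{-2})$. In one block, these terms have $L^4$ norm $O(n^{-0.4})$. The group has of order $n^{1/2}$ blocks in the cell, separated by at least $2\nu$ dates. By mixing, their average has root mean square $O(n^{-0.65})$.

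This proves (a). The linear term has standard deviation $O(M\varepsilon_n)$.

For (b), expand $p$ in the Chebyshev polynomials of $I_j$. The coefficients are at most $2$ in absolute value. Each basis polynomial has $M\lesssim D^6$ within $D^{-2}$ of $I_j$. Apply (a) to each of the $D+1$ terms and sum. ∎

**Lemma S.2.** *(a) Let $\mathcal A_j$ be linear maps on polynomials of degree at most $D$ that reproduce constants and satisfy*

$$\|\mathcal A_jp-p(m_j)\|\le C_0K^{-1/3}D^2\|p\|_{I_j}.$$

*Let $R^{\mathcal A}$ be the residual built from them. There are $c,C>0$ such that the following holds for large $n$. Suppose that $\delta_D\le\varepsilon\le cD^{-6}$, that $\|R^{\mathcal A}(\theta_D)\|\le\varepsilon$, and that $\theta=(p,a,b)$ has $p$ non-constant with*

$$\|R^{\mathcal A}(\theta)\|\le\varepsilon\operatorname{osc}_{I_J}p .$$

*Then $\theta$ can be normalised, and afterwards $\|\theta-\theta_D\|\le CD^6\varepsilon$.*

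*(b) For large $n$, $\|v\|\le CD^6\|\mathcal Lv\|$ for all $v\in\mathcal V_D$.*

*Proof.* (a) Put $p_J=p-a_0$ and $p_j=-a_jp$ for $1\le j\le r$. Put $c_J=1$ and $c_j=-a_j^*$. Apply Theorem 1 to $u_j=p_j\circ g$. The linear relation among the loadings is unique up to scale. Hence $\ell_j(x)=\kappa c_jx+k_j$ for some $\kappa$ and $k_j$ with $\sum_jk_j=-\kappa a_0^*$.

Define the polynomials $\bar p_j=p_j-\kappa c_jh_D-k_j$, and let $S=\max_j\|\bar p_j\|_{I_j}$. Then $\operatorname{osc}_{I_J}p\lesssim|\kappa|+S$, and

$$\sum_j\mathcal A_j\bar p_j=R_1^{\mathcal A}(\theta)-\kappa R_1^{\mathcal A}(\theta_D),\qquad U=\sum_j\bar p_j(m_j)+\kappa R_1(\theta_D).$$

It follows that

$$\|U\|\lesssim\varepsilon(|\kappa|+S)+K^{-1/3}D^2S .$$

Compare $\bar p_j(m_j(s))$ with its average over a time interval of length $\delta$ that contains $s$. Theorem 1(b) with $\rho=1$ and Markov's inequality give

$$S\lesssim\delta^{-1}\|U\|+|\kappa|\delta_D+\delta^{1/3}D^2S .$$

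Take $\delta$ to be a small multiple of $D^{-6}$, and then take $c$ small. Since $K^{-1/3}D^8\to0$, every term in $S$ on the right can be absorbed. Thus $S\lesssim D^6\varepsilon|\kappa|$.

As $p$ is non-constant, $\kappa\neq0$ and $p(y_0)\ne p(y_1)$. After normalisation, $\kappa=1+O(D^6\varepsilon)$ and $\|p-h\|_{I_J}\lesssim D^6\varepsilon$. For $j\le r$, the function $a_jp-a_j^*h$ is within $O(D^6\varepsilon)$ of a constant on $I_j$.

Suppose that $\|p-h\|_{I_l}\lesssim D^6\varepsilon$ and that $I_j$ overlaps $I_l$ in a non-degenerate interval. Comparing the two bounds on the overlap gives $|a_j-a_j^*|\lesssim D^6\varepsilon$. Since $a_j^*\ne0$, it follows that $\|p-h\|_{I_j}\lesssim D^6\varepsilon$. By Assumption 3, this induction reaches every control.

The bound on $R_1^{\mathcal A}$ then controls $a_0-a_0^*$. The bound on $R_0^{\mathcal A}$ gives

$$\Big\|b_0-b_0^*+\sum_{j=1}^r(b_j-b_j^*)\mathcal A_jp\Big\|\lesssim D^6\varepsilon\quad\text{on }[0,\pi].$$

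Each $\mathcal A_jp$ is within $Cc+o(1)$ of $z_j$. The functions $1,z_1,\dots,z_r$ are linearly independent on $[0,\pi]$, so $|b-b^*|\lesssim D^6\varepsilon$.

(b) Let $\|v\|=1$. Apply (a) with $\mathcal A_jp=p(m_j)$ and $\theta=\theta_D+v/n$, which is already normalised. Since $\|R(\theta)\|\le\|\mathcal Lv\|/n+O(n^{-2})$, this gives $n^{-1}\lesssim D^6(\|\mathcal Lv\|/n+n^{-2})$. The claim follows. ∎

**Lemma S.3.** *There is a constant $C$, independent of $D$, such that $|\Lambda(v)|\le C\|\mathcal Lv\|$ for all $v\in\mathcal V_D$.*

*Proof.* Put $\phi=\dot p\circ g$. Then $\mathcal L_1v=\sum_{j=1}^Ju_j(z_j)$, where $u_j$ equals $c_j\phi$ plus an affine function, and $c_j\neq0$. For each control $j$, both bounds of Theorem 1 therefore hold for $\phi$ minus some affine function, with $U=\mathcal L_1v$.

Let $\rho=w\,g'(z_0)$ on $(\pi,1]$. On $[0,\pi]$, let $\rho$ be the linear combination of $1,F_1,\dots,F_r$ that makes $\rho$ orthogonal to these functions on $[0,1]$. This is possible by (B1), and both pieces of $\rho$ are $1/3$-Hölder. Then

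$$\Lambda(v)=-\int_0^\pi\rho\,\mathcal L_0v+\int_0^1\rho\,\phi(z_0)-\sum_{j=1}^rb_j^*\int_0^1\rho\,\phi(z_j).$$

The first term is $O(\|\mathcal Lv\|)$ by Cauchy–Schwarz. The last sum is $O(\|\mathcal L_1v\|)$ by Theorem 1(b), because $\rho$ annihilates affine functions of each $z_j$.

The middle term vanishes if $\beta_0=0$. Otherwise it equals $\int f\phi$, where $f$ is the density of the image of $\rho\,ds$ under $z_0$. This $f$ is balanced, and it is $\gamma$-Hölder by (S.1). Write $f=A''$ with $A$ supported in $z_0([0,1])$.

By Assumption 3, there is a smooth partition of unity $(\zeta_j)$ on that set with each $\zeta_j$ compactly supported in $Z_j$. Then $f=\sum_j(\zeta_jA)''$. Each summand is balanced, $\gamma$-Hölder and compactly supported in $Z_j$. Theorem 1(a) gives $|\int f\phi|\lesssim\|\mathcal L_1v\|$. ∎
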